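\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage{hyperref}
\allowdisplaybreaks

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Scal}{\mathcal{S}}
\newcommand{\Acal}{\mathcal{A}}
\newcommand{\Pcal}{\mathcal{P}}
\newcommand{\Ccal}{\mathcal{C}}
\newcommand{\Fcal}{\mathcal{F}}
\newcommand{\Ocal}{\mathcal{O}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assump}{Assumption}

\title{Online Primal-Dual Actor-Critic for Constrained Markov Decision Processes: The Optimal Rate from One Trajectory without Slater's Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
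\maketitle

\begin{abstract}
We study discounted constrained Markov decision processes in the fully online setting: the agent follows one trajectory, is never reset, keeps no model, and updates its variables after every transition. Zeng, Doan and Romberg stated a rate of $\widetilde\Ocal(N^2/K^{1/6})$ for a primal-dual natural actor-critic in this setting, with $N$ constraints and $K$ samples. We give a single-loop primal-dual actor-critic for which, with high probability, the policy executed at every step $k$ has optimality gap $\widetilde\Ocal(1/\sqrt k)$ and total constraint violation $\widetilde\Ocal(N/\sqrt k)$. The result needs neither Slater's condition nor aperiodicity, and the step sizes involve no unknown constant. A lower bound shows that the dependence on $k$, $N$, the number of actions and the effective horizon is optimal up to logarithms. We also show that a modification of the earlier method is needed: with its prescribed step sizes, its average constraint violation stays bounded away from zero on a problem with one state.
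\end{abstract}

\section{Introduction}

A constrained Markov decision process (CMDP) describes an agent that collects reward while keeping several other cumulative quantities above prescribed levels \citep{altman}. If the system is unknown and can be neither simulated nor restarted, the agent has only one source of information, the trajectory produced by its own decisions. Primal-dual actor-critic methods suit this situation because they store a few tables and revise them after each transition.

\citet{borkar} studied such a method asymptotically, and \citet{zeng} gave the first finite-time analysis. Their main theorem assumes Slater's condition with a known margin and uniform geometric ergodicity. It states that the policies $\pi_k$ produced in $K$ iterations satisfy
\begin{equation}\label{eq:old}
\frac1K\sum_k\E\big[V_0^{\pi^\star}(\rho)-V_0^{\pi_k}(\rho)\big],\quad
\frac1K\sum_k\sum_{i=1}^N\E\big[b_i-V_i^{\pi_k}(\rho)\big]_+\;\le\;\Ocal\Big(\frac{N^2\log K}{K^{1/6}}\Big).
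\end{equation}
Here $V_0$ is the objective, $V_i\ge b_i$ are the constraints, and $\E[X]_+$ is the expectation of the positive part of $X$. The exponent $1/6$ results from running the critic on a faster time scale than the actor and from forcing exploration. The second quantity in \eqref{eq:old} is a demanding one, since a surplus at one iteration cannot offset a violation at another. Our purpose is to reach the best possible exponent for both quantities under the same sampling model.

\subsection{Main Contributions}

We propose an online primal-dual actor-critic that uses one transition and $\Ocal(|\Scal||\Acal|+N)$ time and memory per iteration. Theorem~\ref{thm:main} improves \eqref{eq:old} in three respects.
\begin{itemize}
\item \emph{Rate.} The two bounds become $\widetilde\Ocal(1/\sqrt K)$ and $\widetilde\Ocal(N/\sqrt K)$. The number of samples needed for accuracy $\varepsilon$ falls from $\widetilde\Ocal(\varepsilon^{-6})$ to $\widetilde\Ocal(\varepsilon^{-2})$.
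\item \emph{Guarantee.} With high probability the bounds hold for every individual iterate. These iterates are the stationary policies that generate the data, and there is no separate behavior policy.
\item \emph{Assumptions.} Feasibility replaces Slater's condition, and irreducibility replaces geometric ergodicity. Even without irreducibility, the theorem gives an error bound that the agent can compute from the states it has seen.
\end{itemize}

Two lower bounds accompany this result. Theorem~\ref{thm:lower} shows that, for a fixed number of states and fixed hitting times, our bound is optimal up to logarithms in the remaining parameters. Theorem~\ref{thm:counter} shows that the second bound in \eqref{eq:old} fails for the algorithm for which it was stated. Accordingly, our algorithm is not a retuning of that one. It keeps a natural gradient actor and a projected dual step, but it works with occupancy measures and its critic is not trained by TD(0).

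\subsection{Related Works}

Natural policy gradient primal-dual methods converge at rate $K^{-1/2}$ with exact gradients \citep{ding20}. For the average-reward problem, \citet{xu25} obtain this rate from Markovian samples by using inner loops. Both results assume Slater's condition and let errors cancel across iterations. Single-loop actor-critic with $\widetilde\Ocal(\varepsilon^{-2})$ samples is known for unconstrained problems \citep{hamza}.

A second line of work applies stochastic primal-dual methods to the linear program of an MDP \citep{chenwang,jinsidford} or a CMDP \citep{bai}. \citet{dai} interpret such methods as actor-critic algorithms. We take our saddle-point formulation from this literature. The closest result is that of \citet{dpdl}, who find a feasible $\varepsilon$-optimal policy from $\widetilde\Ocal(\varepsilon^{-2})$ steps of one trajectory. They need a known Slater margin and a fixed behavior policy that covers an optimal policy, so the policy being executed never improves. \citet{wolter} allow on-policy sampling, for regularized problems without constraints and with a replay buffer.

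Guarantees without cancellation have been developed mainly for episodic problems, where the agent is reset. They include sublinear \citep{muller} and square-root \citep{stradi} bounds for model-based methods, square-root bounds for a model-free method on well-separated instances \citep{zhou23}, and square-root bounds for linear CMDPs without strict feasibility \citep{zhou26}. These control sums over episodes. For the last iterate, \citet{tran} extend the regularized method of \citet{ding23} to model-free online learning. They need $\widetilde\Ocal(\varepsilon^{-10})$ episodes with on-policy data and $\widetilde\Ocal(\varepsilon^{-6})$ when old data are reused. None of these works gives the rate $k^{-1/2}$ for the executed policy on a trajectory without resets.

Several of our tools come from online learning. Playing an average of auxiliary iterates appears in \citet{cutkosky} and \citet{cai}. In matrix games with bandit feedback and observed actions, \citet{hait} and \citet{zhang} obtain last-iterate rate $k^{-1/2}$, the latter by combining such averaging with implicit exploration \citep{neu}, as we do. A floor on the weights gives regret bounds on all intervals \citep{herbster}, and \citet{castiglioni} use such bounds to control multipliers. Our rescaling step is related to the step size of \citet{dog} and to the potential argument of \citet{sinha}. See \citet{yu} for square-root bounds without Slater's condition in online convex optimization.

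\section{Constrained Markov Decision Processes}

The CMDP has finite state and action spaces $\Scal,\Acal$ of sizes $S,A$, a kernel $\Pcal$, a discount factor $\gamma\in(0,1)$, a reward $r_0$ and utilities $r_g=(r_1,\dots,r_N)$. Each $r_i$ maps $\Scal\times\Acal$ to $[0,1]$. For a stationary policy $\pi$ and a given distribution $\rho$ on $\Scal$, let
\[
V_i^\pi(s)=\E_\pi\Big[\sum_{t\ge0}\gamma^tr_i(s_t,a_t)\,\Big|\,s_0=s\Big],\qquad V_i^\pi(\rho)=\sum_s\rho(s)V_i^\pi(s).
\]
Given thresholds $b\in[0,\frac1{1-\gamma}]^N$, we write $\pi^\star$ for a solution of
\begin{equation}\label{eq:cmdp}
\max_\pi\ V_0^\pi(\rho)\qquad\text{subject to}\qquad V_i^\pi(\rho)\ge b_i,\quad i=1,\dots,N.
\end{equation}

\begin{assump}[Feasibility]\label{as:feas}
Some policy satisfies the constraints in \eqref{eq:cmdp}.
\end{assump}

No margin is required, so equality constraints can be expressed by pairs of inequalities.

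Throughout, $\|\cdot\|$ is the Euclidean norm and $e_s$ is a coordinate vector of $\R^\Scal$. For a distribution $q$ on $\Scal\times\Acal$, define the residual $x(q)=(f(q),c(q))\in\R^{\Scal}\times\R^N$ by
\[
f(q)=\sum_{s,a}q(s,a)\big(e_s-\gamma\Pcal(\cdot\mid s,a)\big)-(1-\gamma)\rho,\qquad
c_i(q)=\frac{(1-\gamma)b_i-\ip q{r_i}}{\sqrt N}.
\]
Let $q^\star(s,a)=(1-\gamma)\sum_t\gamma^t\Pr(s_t=s,a_t=a)$ be the occupancy measure of $\pi^\star$ started from $\rho$. It satisfies $f(q^\star)=0$ and $c(q^\star)\le0$. Hence, with $\Ccal=\R^\Scal\times\R_+^N$,
\begin{equation}\label{eq:qstar}
J^\star\triangleq\ip{q^\star}{r_0}=(1-\gamma)V_0^{\pi^\star}(\rho)\in[0,1],\qquad \ip y{x(q^\star)}\le0\quad\text{for all }y\in\Ccal.
\end{equation}
Conversely, a distribution with small $f(q)$ predicts the values of the policy it induces. The following standard identity is proved in the appendix.

\begin{lem}\label{lem:round}
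Let $q$ be a positive distribution on $\Scal\times\Acal$ and let $\pi(a\mid s)=q(s,a)/\sum_{a'}q(s,a')$. Then $\ip q{r_i}-(1-\gamma)V_i^\pi(\rho)=\ip{f(q)}{V_i^\pi}$ for $i=0,\dots,N$.
\end{lem}

\section{Online Primal-Dual Actor-Critic Algorithm}

The agent knows $\gamma$, $\rho$ and $b$, and starts at an arbitrary state $s_1$. At step $k$ it chooses $a_k$. It then observes $s_{k+1}\sim\Pcal(\cdot\mid s_k,a_k)$ and numbers $r_{i,k}\in[0,1]$ whose means, given the past and $a_k$, are $r_i(s_k,a_k)$. Noiseless rewards are a special case. The transition provides a sample of the residual,
\begin{equation}\label{eq:x}
x_k=\Big(e_{s_k}-\gamma e_{s_{k+1}}-(1-\gamma)\rho,\ \ \frac{(1-\gamma)b-r_{g,k}}{\sqrt N}\Big),\qquad \|x_k\|\le\sqrt3\le2.
\end{equation}

Algorithm~\ref{alg} works with the Lagrangian $\nu\ip q{r_0}-\ip y{x(q)}$. The \emph{actor} $q_k$ is a softmax distribution over state-action pairs. The vector $y_k=(\widehat V_k,\lambda_k)\in\Ccal$ contains the \emph{critic} $\widehat V_k$ and the \emph{dual variable} $\lambda_k$. The scalar $\nu_k\in(0,1]$ weights the objective, as in the Fritz John conditions. The sampled Lagrangian is
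\[
\delta_k=\nu_kr_{0,k}-\ip{y_k}{x_k}\in[-2,3].
\]
Up to a term that does not depend on the transition, $\delta_k$ is the temporal-difference error
\[
\nu_kr_{0,k}+\lambda_k^\top r_{g,k}/\sqrt N+\gamma\widehat V_k(s_{k+1})-\widehat V_k(s_k).
\]
The actor takes a multiplicative step along this error, which is the natural gradient step for a softmax distribution. The agent executes the policy induced by a weighted average of the actors.

States are visited at unknown and changing frequencies. We compensate with a clock that slows down when some state has been absent for long. Let $\iota_k(s)$ be the last time $t<k$ with $s_t=s$, or $0$ if there is none. For a horizon $K$ and a failure probability $p\in(0,1]$, set
\begin{equation}\label{eq:clock}
L=\Big\lceil\log\frac{30SAK^2}{p}\Big\rceil,\qquad
\tau_k=\max_s\big(k-\iota_k(s)\big),\qquad
n_k=\sum_{t=1}^k\frac1{\tau_t},\qquad
\Gamma_k=\frac1L\sqrt{\frac{n_k}A},
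\end{equation}
with $\Gamma_0=0$. One may read $n_k$ as the effective number of passes through the state space. Note that $n_1=1$, $n_k\le k$ and $L\ge4$.

\begin{algorithm}[h]
\caption{Online Primal-Dual Actor-Critic}\label{alg}
\textbf{Initialize:} $q_1$ uniform on $\Scal\times\Acal$, $Z_0=0\in\R^{\Scal\times\Acal}$, $y_1=0$, $\nu_1=1$, $\beta=\frac1{200L}$, $q_{\min}=\frac1{SAK}$.

\For{$k=1,\dots,K$}{
1) Policy update: with $\eta_k=\Gamma_k-\Gamma_{k-1}$,
\[
Z_k=Z_{k-1}+\eta_kq_k,\qquad \pi_k(a\mid s)=\frac{Z_k(s,a)}{\sum_{a'}Z_k(s,a')}.
\]

2) Take $a_k\sim\pi_k(\cdot\mid s_k)$, observe the transition, and form $x_k$ and $\ell_k=(3-\delta_k)/5\in[0,1]$.

3) Step sizes: with $\Delta_k=\Gamma_k-\Gamma_{\iota_k(s_k)}$ and $u_k(a)=Z_k(s_k,a)-Z_{\iota_k(s_k)}(s_k,a)$,
\[
\alpha_k=\frac{\Delta_k}{\pi_k(a_k\mid s_k)+\Delta_k},\qquad m_k=\frac{u_k(a_k)}{\pi_k(a_k\mid s_k)+2\Delta_k}.
\]

4) Actor update: let $q_k'$ agree with $q_k$ except at $(s_k,a_k)$, and set
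\[
q_k'(s_k,a_k)=\max\big\{q_{\min},\ q_k(s_k,a_k)e^{-\alpha_k\ell_k}\big\},\qquad q_{k+1}=q_k'/\|q_k'\|_1.
\]

5) Critic and dual update: with $\Pi_\Ccal$ the Euclidean projection onto $\Ccal$,
\[
\tilde y_{k+1}=\Pi_\Ccal(y_k+\beta m_kx_k).
\]

6) Rescaling: $\sigma_k=\max\{1,\|\tilde y_{k+1}\|\}$, \ $y_{k+1}=\tilde y_{k+1}/\sigma_k$, \ $\nu_{k+1}=\nu_k/\sigma_k$.
}
\end{algorithm}

Step 3 needs, for each state $s$, only the values of $\Gamma$ and $Z(s,\cdot)$ at the last visit. Memory and time per iteration are therefore $\Ocal(SA+N)$. We write $\bar q_k=Z_k/\Gamma_k$ for the averaged actor. It is a positive distribution, and it induces $\pi_k$.

\section{Main Results}

Section~\ref{sec:rate} states the main theorem. Section~\ref{sec:sketch} describes the obstacles and the three propositions that remove them, and Section~\ref{sec:proof} derives the theorem from these propositions.

\subsection{Finite-Time Convergence}\label{sec:rate}

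\begin{definition}
The hitting time $D\in[1,\infty]$ is the maximum of $\E_\pi[\min\{t\ge1:s_t=s'\}\mid s_0=s]$ over states $s,s'$ and deterministic stationary policies $\pi$. We put $B=\min\{D,\frac1{1-\gamma}\}$.
\end{definition}

\begin{assump}\label{as:irr}
Every deterministic stationary policy induces an irreducible chain, that is, $D<\infty$.
\end{assump}

\citet{zeng} work with uniformly geometrically ergodic chains whose stationary probabilities are at least $\underline\mu>0$. This implies Assumption~\ref{as:irr}. Indeed, if every chain is within $\underline\mu/2$ of stationarity in total variation after $t\ge1$ steps, then $D\le2t/\underline\mu$.

\begin{thm}\label{thm:main}
Let Assumption~\ref{as:feas} hold. With probability at least $1-p$, the policies executed by Algorithm~\ref{alg} satisfy, for all $k\le K$ simultaneously,
\begin{equation}\label{eq:main}
V_0^{\pi^\star}(\rho)-V_0^{\pi_k}(\rho)\le\varepsilon_k,\qquad
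\sum_{i=1}^N\big[b_i-V_i^{\pi_k}(\rho)\big]_+\le N\varepsilon_k,\qquad
\varepsilon_k=\frac{700L^3B}{1-\gamma}\sqrt{\frac{SA}{n_k}}.
\end{equation}
If Assumption~\ref{as:irr} also holds, then on the same event $n_k\ge k/(3DL)$ for all $k\le K$. In that case the choice $p=1/K$ gives
\begin{align}
\frac1K\sum_{k=1}^K\E\big[V_0^{\pi^\star}(\rho)-V_0^{\pi_k}(\rho)\big]_+&\le\Ocal\Big(\frac{BL^{7/2}}{1-\gamma}\sqrt{\frac{SAD}K}\Big),\label{eq:avg1}\\
\frac1K\sum_{k=1}^K\sum_{i=1}^N\E\big[b_i-V_i^{\pi_k}(\rho)\big]_+&\le\Ocal\Big(\frac{NBL^{7/2}}{1-\gamma}\sqrt{\frac{SAD}K}\Big),\label{eq:avg2}
\end{align}
where $\Ocal$ hides only a numerical constant.
\end{thm}

Bounds \eqref{eq:avg1} and \eqref{eq:avg2} are the direct counterparts of \eqref{eq:old}. The bound on the optimality gap no longer depends on $N$, and no bound depends on the size of an optimal multiplier. Since $n_k$ is observed and $B\le1/(1-\gamma)$, the agent can also use \eqref{eq:main} to decide when to stop, with no knowledge of the dynamics.

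\subsection{Technical Challenges \& Solution Sketch}\label{sec:sketch}

\noindent\textbf{Technical Challenges.}
Primal-dual iterates may oscillate, so we execute their average. The samples then come from $\pi_k$, while the updates concern $q_k$, and the importance ratios between the two can be large. Mixing in a fixed amount of exploration would bound the ratios but would prevent $\pi_k$ from converging. In addition, the states follow a chain that changes with the policy and whose mixing behavior is unknown. Finally, without Slater's condition there is no a priori bound on the multipliers.

Let $\Fcal_t$ be the history up to and including $s_t$, and write $\E_t=\E[\,\cdot\mid\Fcal_t]$. The quantities $q_t,y_t,\nu_t,\pi_t,\eta_t,\Delta_t,u_t$ are $\Fcal_t$-measurable. The propositions below are proved in Appendix~\ref{app:main}.

\medskip\noindent\textbf{Accuracy of the Weighted Samples.}
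Whenever the actor favors an action that the average rarely plays, the average gains mass on that action. This cannot happen often, because the logarithm of the accumulated mass has a short range. The total variance of the weights $m_t$ is therefore at most $L$ on every trajectory. Moreover, $u_t$ collects all the mass placed on $s_t$ since its last visit, so no stationary distribution enters.

\begin{prop}\label{prop:sample}
Let $\psi_t$ be $\Fcal_{t+1}$-measurable vectors with $\|\psi_t\|\le1$ and $\E[\psi_t\mid\Fcal_t,a_t]=\bar\psi(s_t,a_t)$, where $\bar\psi$ is a fixed function with $\|\bar\psi(s,a)\|\le1$. With probability at least $1-2e^{-L}$,
\[
\Big\|\sum_{t=1}^km_t\psi_t-\Gamma_k\sum_{s,a}\bar q_k(s,a)\bar\psi(s,a)\Big\|\le5L\qquad\text{for all }k\le K.
\]
Also, $\sum_{t=1}^Km_t^2\le3L$ with probability at least $1-e^{-L}$.
\end{prop}

\noindent\textbf{Convergence of Actor.}
The term $\Delta_t$ in the denominator of $\alpha_t$ understates the loss of rarely played actions, and this is the mechanism for exploration. Together with the floor $q_{\min}$, it lets the actor compete with $q^\star$ on every time interval.

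\begin{prop}\label{prop:actor}
Under Assumption~\ref{as:feas}, with probability at least $1-(K^2+2)e^{-L}$,
\begin{equation}\label{eq:actor}
\sum_{t=j}^km_t\Big(\nu_t(J^\star-r_{0,t})+\ip{y_t}{x_t}\Big)\le43L\qquad\text{for all }1\le j\le k\le K.
\end{equation}
\end{prop}

\noindent\textbf{Convergence of Critic and Dual.}
The effective multiplier is $y_t/\nu_t$, which may become large. Removing $\nu_t$ from the objective term of \eqref{eq:actor} multiplies the right-hand side by $1/\nu_k$. However, $\nu_t$ decreases only when the multipliers grow, and their growth contributes a larger multiple of $1/\nu_k$ with the opposite sign. This cancellation takes the place of Slater's condition.

\begin{prop}\label{prop:dual}
On any trajectory where \eqref{eq:actor} holds and $\sum_{t\le K}m_t^2\le3L$, we have for all $k\le K$
\[
\sum_{t=1}^km_t(J^\star-r_{0,t})\le50L,\qquad
\max_{z\in\Ccal,\ \|z\|\le1}\ \sum_{t=1}^km_t\ip z{x_t}\le450L^2.
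\]
\end{prop}

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

The hitting time enters only through the next lemma.

\begin{lem}\label{lem:hit}
(a) For every stationary $\pi$ and every $i$, $\max_sV_i^\pi(s)-\min_sV_i^\pi(s)\le B$.
(b) If $D<\infty$, then with probability at least $1-SKe^{-L}$ we have $\tau_k\le3DL$ for all $k\le K$.
\end{lem}

Apply Proposition~\ref{prop:sample} with $\psi_t=J^\star-r_{0,t}$ and with $\psi_t=x_t/2$. Intersect these two events with the event $\sum_tm_t^2\le3L$, the event of Proposition~\ref{prop:actor} and, if $D<\infty$, that of Lemma~\ref{lem:hit}(b). The intersection fails with probability at most $(K^2+SK+7)e^{-L}\le p$. On it, Proposition~\ref{prop:dual} gives
\[
\Gamma_k\big(J^\star-\ip{\bar q_k}{r_0}\big)\le55L,\qquad \Gamma_k\ip z{x(\bar q_k)}\le450L^2+10L
\]
for all $k\le K$ and all $z\in\Ccal$ with $\|z\|\le1$. Put $\kappa_k=460L^2/\Gamma_k=460L^3\sqrt{A/n_k}$. Taking $z$ proportional to $(f(\bar q_k),0)$ and then to $(0,[c(\bar q_k)]_+)$, we get
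\begin{equation}\label{eq:res}
J^\star-\ip{\bar q_k}{r_0}\le\kappa_k,\qquad\|f(\bar q_k)\|\le\kappa_k,\qquad\|[c(\bar q_k)]_+\|\le\kappa_k.
\end{equation}
The entries of $f(\bar q_k)$ sum to zero, so in Lemma~\ref{lem:round} we may subtract a constant from $V_i^{\pi_k}$. By Lemma~\ref{lem:hit}(a), the centered vector has norm at most $B\sqrt S/2$. Thus
\[
\big|\ip{\bar q_k}{r_i}-(1-\gamma)V_i^{\pi_k}(\rho)\big|\le\tfrac12B\sqrt S\,\kappa_k,\qquad i=0,\dots,N.
\]
Together with \eqref{eq:res} and the Cauchy--Schwarz inequality, this yields
\begin{align*}
(1-\gamma)\big(V_0^{\pi^\star}(\rho)-V_0^{\pi_k}(\rho)\big)&\le\big(1+\tfrac12B\sqrt S\big)\kappa_k,\\
(1-\gamma)\sum_{i=1}^N\big[b_i-V_i^{\pi_k}(\rho)\big]_+&\le\sqrt N\sum_{i=1}^N[c_i(\bar q_k)]_++\tfrac12NB\sqrt S\,\kappa_k\le N\big(1+\tfrac12B\sqrt S\big)\kappa_k.
\end{align*}
Since $B\sqrt S\ge1$ and $\frac32\cdot460\le700$, we obtain \eqref{eq:main}.

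If $D<\infty$, Lemma~\ref{lem:hit}(b) gives $n_k\ge k/(3DL)$. On the failure event, the gap and each violation are at most $1/(1-\gamma)$. Taking $p=1/K$ and using $\sum_{k\le K}k^{-1/2}\le2\sqrt K$ proves \eqref{eq:avg1} and \eqref{eq:avg2}. \qed

\section{Lower Bounds}

The first bound applies to all algorithms, including those that store a model and explore freely.

\begin{thm}\label{thm:lower}
Let $A\ge2$, $N\ge1$, $\gamma\in(0,1)$, $D_0\ge16$ and $k\ge AD_0$. Consider any algorithm that returns a stationary policy $\pi$ after $k$ transitions of one trajectory. There is a feasible CMDP with three states and $D\le D_0$ on which
\[
\E\big[V_0^{\pi^\star}(\rho)-V_0^\pi(\rho)\big]=\frac1N\sum_{i=1}^N\E\big[b_i-V_i^\pi(\rho)\big]_+\ge\frac{\gamma}{120(1-\gamma)}\sqrt{\frac{AD_0}k}.
\]
The bound on the optimality gap also holds within the class of CMDPs that satisfy Slater's condition.
\end{thm}

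For $\gamma\ge1/2$, Theorem~\ref{thm:main} exceeds this bound by logarithms and by the factor $B\sqrt S\le D\sqrt S$. We do not know whether this factor can be removed in our setting.

The second bound concerns Algorithm~1 of \citet{zeng}. Its prescribed actor, dual, critic and exploration parameters are
\begin{equation}\label{eq:oldsteps}
\alpha=\alpha_0K^{-5/6},\qquad\eta=\eta_0K^{-5/6},\qquad\beta=\beta_0K^{-1/2},\qquad\epsilon=\epsilon_0K^{-1/6}.
\end{equation}

\begin{thm}\label{thm:counter}
There is a CMDP with one state, two actions and one constraint, satisfying Slater's condition with margin $1$, with the following property. For all positive constants $\alpha_0,\eta_0,\beta_0,\epsilon_0$, the iterates of Algorithm~1 of \citet{zeng} with parameters \eqref{eq:oldsteps} satisfy
\[
\liminf_{K\to\infty}\ \frac1K\sum_{k=0}^{K-1}\E\big[b_1-V_1^{\pi_k}(\rho)\big]_+>0.
\]
\end{thm}

This contradicts the second bound in \eqref{eq:old}. The discrepancy arises in the proof of Proposition~1 of that paper, where a test multiplier is chosen depending on $k$ after a telescoping sum that requires it to be fixed. With a fixed multiplier, the argument concerns the weaker quantity $\sum_i[\frac1K\sum_k(b_i-V_i^{\pi_k}(\rho))]_+$. Theorem~\ref{thm:counter} does not affect that version of the claim or the first bound in \eqref{eq:old}. Theorem~\ref{thm:main} improves the rate for both.

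\section{Conclusion \& Future Work}

A model-free agent that follows a single trajectory can keep its current policy within $\widetilde\Ocal(k^{-1/2})$ of optimality and feasibility, without strict feasibility or knowledge of mixing times. Two questions remain open: whether the factor $B\sqrt S$ is necessary, and whether the clock \eqref{eq:clock} has an analogue under function approximation, where most states are never visited.

\begin{thebibliography}{99}\small
\bibitem[Altman(1999)]{altman} E.~Altman. \emph{Constrained Markov Decision Processes}. Chapman and Hall, 1999.
\bibitem[Auer et~al.(2002)]{auer} P.~Auer, N.~Cesa-Bianchi, Y.~Freund, R.~Schapire. The nonstochastic multiarmed bandit problem. \emph{SIAM J. Comput.}, 2002.
\bibitem[Bai et~al.(2022)]{bai} Q.~Bai, A.~Bedi, M.~Agarwal, A.~Koppel, V.~Aggarwal. Achieving zero constraint violation for constrained reinforcement learning via primal-dual approach. \emph{AAAI}, 2022.
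\bibitem[Borkar(2005)]{borkar} V.~Borkar. An actor-critic algorithm for constrained Markov decision processes. \emph{Systems \& Control Letters}, 2005.
\bibitem[Cai et~al.(2025)]{cai} Y.~Cai, H.~Luo, C.-Y.~Wei, W.~Zheng. From average-iterate to last-iterate convergence in games: a reduction and its applications. arXiv:2506.03464.
\bibitem[Castiglioni et~al.(2023)]{castiglioni} M.~Castiglioni, A.~Celli, C.~Kroer. Online learning under budget and ROI constraints via weak adaptivity. arXiv:2302.01203.
\bibitem[Chen et~al.(2022)]{dpdl} F.~Chen, J.~Zhang, Z.~Wen. A near-optimal primal-dual method for off-policy learning in CMDP. arXiv:2207.06147.
\bibitem[Chen and Wang(2016)]{chenwang} Y.~Chen, M.~Wang. Stochastic primal-dual methods and sample complexity of reinforcement learning. arXiv:1612.02516.
\bibitem[Cutkosky(2019)]{cutkosky} A.~Cutkosky. Anytime online-to-batch, optimism and acceleration. \emph{ICML}, 2019.
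\bibitem[Dai et~al.(2018)]{dai} B.~Dai, A.~Shaw, N.~He, L.~Li, L.~Song. Boosting the actor with dual critic. \emph{ICLR}, 2018.
\bibitem[Ding et~al.(2020)]{ding20} D.~Ding, K.~Zhang, T.~Ba\c{s}ar, M.~Jovanovi\'c. Natural policy gradient primal-dual method for constrained Markov decision processes. \emph{NeurIPS}, 2020.
\bibitem[Ding et~al.(2023)]{ding23} D.~Ding, C.-Y.~Wei, K.~Zhang, A.~Ribeiro. Last-iterate convergent policy gradient primal-dual methods for constrained MDPs. arXiv:2306.11700.
\bibitem[Hait et~al.(2026)]{hait} S.~Hait, P.~Li, H.~Luo, M.~Zhang. Near-optimal last-iterate convergence for zero-sum games with bandit feedback and opponent actions. arXiv:2605.09363.
\bibitem[Hamza and Chen(2026)]{hamza} I.~Hamza, Z.~Chen. Achieving $\epsilon^{-2}$ sample complexity for single-loop actor-critic under minimal assumptions. arXiv:2605.13639.
\bibitem[Herbster and Warmuth(1998)]{herbster} M.~Herbster, M.~Warmuth. Tracking the best expert. \emph{Machine Learning}, 1998.
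\bibitem[Ivgi et~al.(2023)]{dog} M.~Ivgi, O.~Hinder, Y.~Carmon. DoG is SGD's best friend: a parameter-free dynamic step size schedule. \emph{ICML}, 2023.
\bibitem[Jin and Sidford(2020)]{jinsidford} Y.~Jin, A.~Sidford. Efficiently solving MDPs with stochastic mirror descent. \emph{ICML}, 2020.
\bibitem[Mertikopoulos et~al.(2018)]{cycles} P.~Mertikopoulos, C.~Papadimitriou, G.~Piliouras. Cycles in adversarial regularized learning. \emph{SODA}, 2018.
\bibitem[M\"uller et~al.(2024)]{muller} A.~M\"uller, P.~Alatur, V.~Cevher, G.~Ramponi, N.~He. Truly no-regret learning in constrained MDPs. arXiv:2402.15776.
\bibitem[Neu(2015)]{neu} G.~Neu. Explore no more: improved high-probability regret bounds for non-stochastic bandits. \emph{NeurIPS}, 2015.
\bibitem[Pinelis(1994)]{pinelis} I.~Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. \emph{Ann. Probab.}, 1994.
\bibitem[Sinha and Vaze(2024)]{sinha} A.~Sinha, R.~Vaze. Optimal algorithms for online convex optimization with adversarial constraints. \emph{NeurIPS}, 2024.
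\bibitem[Stradi et~al.(2024)]{stradi} F.~Stradi, M.~Castiglioni, A.~Marchesi, N.~Gatti. Optimal strong regret and violation in constrained MDPs via policy optimization. arXiv:2410.02275.
\bibitem[Tran et~al.(2026)]{tran} N.~P.~Tran, T.~H.~M.~Huynh, T.~P.~Le, V.-T.~Nguyen, Q.~Nguyen, L.~Tran-Thanh. Last-iterate guarantees for online reinforcement learning in structured constrained MDPs. arXiv:2609.32933.
\bibitem[Wolter and Sutter(2025)]{wolter} A.~Wolter, T.~Sutter. A two-timescale primal-dual framework for reinforcement learning via online dual variable guidance. arXiv:2505.04494.
\bibitem[Xu et~al.(2025)]{xu25} Y.~Xu, S.~Ganesh, W.~Mondal, Q.~Bai, V.~Aggarwal. Global convergence for average reward constrained MDPs with primal-dual actor critic algorithm. arXiv:2505.15138.
\bibitem[Yu et~al.(2026)]{yu} K.~Yu, J.~Lee, D.~Lee. Constrained online convex optimization without Slater's condition. arXiv:2606.31480.
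\bibitem[Zeng et~al.(2021)]{zeng} S.~Zeng, T.~Doan, J.~Romberg. Finite-time complexity of online primal-dual natural actor-critic algorithm for constrained Markov decision processes. arXiv:2110.11383.
\bibitem[Zhang(2026)]{zhang} Y.~Zhang. Minimax last-iterate convergence in matrix games with observed actions. arXiv:2609.34656.
\bibitem[Zhou(2026)]{zhou26} Z.~Zhou. Square-root bounds for strong regret and violation in linear CMDPs without strict feasibility. arXiv:2612.37497.
\bibitem[Zhou et~al.(2023)]{zhou23} Z.~Zhou, H.~Wei, L.~Ying. Model-free, regret-optimal best policy identification in online CMDPs. arXiv:2309.15395.
\end{thebibliography}

\appendix

\section{Proof of Main Results}\label{app:main}

We use two standard facts.

\emph{Summation by parts.} If $0\le w_j\le\dots\le w_k$ and $\sum_{t=i}^kX_t\le C$ for every $i\in[j,k]$, then $\sum_{t=j}^kw_tX_t\le Cw_k$. Symmetrically, if $w_1\ge\dots\ge w_k\ge0$ and $\sum_{t=1}^iX_t\le C$ for every $i\le k$, then $\sum_{t=1}^kw_tX_t\le Cw_1$.

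\emph{Bernstein's inequality for vector martingales} \citep[Theorem 3.4]{pinelis}. Let $(M_k)$ be a martingale in a Euclidean space with $M_0=0$. Suppose that its increments have norm at most $1$ and that the conditional expectations of their squared norms sum to at most $v$ almost surely. Then
\begin{equation}\label{eq:pinelis}
\Pr\big(\max_k\|M_k\|\ge r\big)\le2\exp\Big(-\frac{r^2}{2v+2r/3}\Big).
\end{equation}

The next three lemmas hold on every trajectory. They are proved in Appendix~\ref{app:lem}.

\begin{lem}\label{lem:clock}
For all $s$ and $k\le K$, $\Gamma_k-\Gamma_{\iota_k(s)}\le\frac1{AL\Gamma_k}\le1$. Moreover, $\sum_{t=1}^K\eta_t/\Gamma_t\le L$.
\end{lem}

\begin{lem}\label{lem:mono}
All entries of $q_1,\dots,q_{K+1}$ are at least $q_{\min}$. For all $a$ and $k\le K$, $u_k(a)\le\Delta_kq_k(s_k,a)$. In particular, $0\le m_k\le1/2$.
\end{lem}

\begin{lem}\label{lem:var}
Let $v_k=\Delta_k\sum_au_k(a)/\pi_k(a\mid s_k)$. Then $\sum_{k=1}^Kv_k\le L$.
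\end{lem}

\subsection{Proof of Proposition~\ref{prop:sample}}

We bound the fluctuation, the bias and the mass that has not yet been sampled.

Since $u_t(a)\le\Delta_t$, we have
\[
\E_t[m_t^2]\le\sum_a\frac{u_t(a)^2}{\pi_t(a\mid s_t)}\le v_t.
\]
The martingale differences $m_t\psi_t-\E_t[m_t\psi_t]$ therefore have conditional second moment at most $v_t$, and they have norm at most $1$ because $m_t\le1/2$. Apply Lemma~\ref{lem:var} and \eqref{eq:pinelis} with $v=L$ and $r=2L$. With probability at least $1-2e^{-L}$, all partial sums of these differences have norm at most $2L$.

Next,
\[
\E_t[m_t\psi_t]=\sum_a\frac{\pi_t(a\mid s_t)}{\pi_t(a\mid s_t)+2\Delta_t}\,u_t(a)\bar\psi(s_t,a).
\]
This differs from $\sum_au_t(a)\bar\psi(s_t,a)$ by at most $2v_t$ in norm, so the total bias is at most $2L$.

Finally, the increments $u_t$ telescope over the visits to each state:
\[
\sum_{t=1}^k\sum_au_t(a)\bar\psi(s_t,a)=\sum_{s,a}Z_{\iota_{k+1}(s)}(s,a)\bar\psi(s,a).
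\]
Let $j=\min_s\iota_k(s)$, so that $j\le\iota_{k+1}(s)\le k$ for all $s$. Replacing $Z_{\iota_{k+1}(s)}$ by $Z_k=\Gamma_k\bar q_k$ changes the last sum by at most $\|Z_k-Z_j\|_1=\Gamma_k-\Gamma_j\le1$, by Lemma~\ref{lem:clock}. The three errors add up to at most $4L+1\le5L$.

For the last claim, $e^h\le1+2h$ on $[0,1]$ gives $\E_t\exp(m_t^2-2v_t)\le1$. By Markov's inequality, $\sum_tm_t^2\le2\sum_tv_t+L\le3L$ with probability at least $1-e^{-L}$. \qed

\subsection{Proof of Proposition~\ref{prop:actor}}

Proposition~\ref{prop:sample} with $\psi_t=1$ shows that, with probability at least $1-2e^{-L}$,
\begin{equation}\label{eq:mass}
\Big|\sum_{t=1}^k(m_t-\eta_t)\Big|\le5L\qquad\text{for all }k\le K.
\end{equation}

\noindent\textbf{Step 1: the multiplicative update.}
We use $-\log h\ge1-h$, then $1-e^{-h}\ge h/(1+h)$ and $\ell_t\le1$, and then Lemma~\ref{lem:mono}:
\begin{align*}
-\log\|q_t'\|_1&\ge q_t(s_t,a_t)\big(1-e^{-\alpha_t\ell_t}\big)-q_{\min}
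\ge\frac{q_t(s_t,a_t)\alpha_t\ell_t}{1+\alpha_t}-q_{\min}\\
&=\frac{\Delta_tq_t(s_t,a_t)\ell_t}{\pi_t(a_t\mid s_t)+2\Delta_t}-q_{\min}\ge m_t\ell_t-q_{\min}.
\end{align*}
Put $X_t=\alpha_tq^\star(s_t,a_t)\ell_t$. The actor update gives
\[
\sum_{s,a}q^\star(s,a)\log\frac{q_{t+1}(s,a)}{q_t(s,a)}\ge-X_t-\log\|q_t'\|_1\ge m_t\ell_t-X_t-q_{\min}.
\]
Summed over $t=j,\dots,k$, the left-hand side is at most $\log(1/q_{\min})$. Since $\log(1/q_{\min})+Kq_{\min}\le L$,
\begin{equation}\label{eq:s1}
\sum_{t=j}^km_t\ell_t\le\sum_{t=j}^kX_t+L.
\end{equation}

\noindent\textbf{Step 2: implicit exploration.}
This step follows \citet{neu}. Let $x(s,a)$ be the residual of the point mass at $(s,a)$, so that $\E[x_t\mid\Fcal_t,a_t]=x(s_t,a_t)$. Define
\[
h_t(s)=\frac15\sum_aq^\star(s,a)\Big(3-\nu_tr_0(s,a)+\ip{y_t}{x(s,a)}\Big)\ge0.
\]
By \eqref{eq:qstar},
\begin{equation}\label{eq:hnorm}
\|h_t\|_1\le(3-\nu_tJ^\star)/5\le1.
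\end{equation}
Let $U_t=\Delta_tq^\star(s_t,a_t)\ell_t/\pi_t(a_t\mid s_t)$. Then $\E_tU_t=\Delta_th_t(s_t)$. Since $q^\star(s_t,a_t)\ell_t\le1$, we also have $X_t\le U_t/(1+U_t)\le\log(1+U_t)$. Hence $\E_t\exp(X_t-\Delta_th_t(s_t))\le1$. By Markov's inequality and a union bound, with probability at least $1-K^2e^{-L}$,
\begin{equation}\label{eq:s2}
\sum_{t=j}^kX_t\le\sum_{t=j}^k\Delta_th_t(s_t)+L\qquad\text{for all }j\le k\le K.
\end{equation}
From now on we assume \eqref{eq:mass} and \eqref{eq:s2}.

\medskip\noindent\textbf{Step 3: from the visited state to all states.}
Let $W_t(s)=\Gamma_t-\Gamma_{\iota_{t+1}(s)}$, so $W_0=0$. For $t\ge1$, Lemma~\ref{lem:clock} gives $0\le W_t(s)\le\frac1{AL\Gamma_t}\le1$. By definition,
\[
W_t(s)=W_{t-1}(s)+\eta_t-\Delta_t\1\{s=s_t\}.
\]
Therefore
\begin{align}
\sum_{t=j}^k\big(\Delta_th_t(s_t)-\eta_t\|h_t\|_1\big)&=\sum_{t=j}^k\ip{W_{t-1}-W_t}{h_t}\notag\\
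&=\ip{W_{j-1}}{h_j}-\ip{W_k}{h_k}+\sum_{t=j}^{k-1}\ip{W_t}{h_{t+1}-h_t}\notag\\
&\le1+\sum_{t=1}^{K-1}\frac{\|h_{t+1}-h_t\|_1}{AL\Gamma_t}.\label{eq:s3}
\end{align}
The point $y_t$ lies in $\Ccal$ and in the unit ball, and $y_{t+1}$ is the projection of $\tilde y_{t+1}$ onto that ball. Projections are nonexpansive, so
\begin{equation}\label{eq:drift}
\|y_{t+1}-y_t\|\le\|\tilde y_{t+1}-y_t\|\le2\beta m_t,\qquad0\le\nu_t-\nu_{t+1}\le\sigma_t-1\le2\beta m_t.
\end{equation}
It follows that $\|h_{t+1}-h_t\|_1\le\frac65\beta m_t\le2\beta m_t$. Summation by parts with the weights $1/\Gamma_t$, together with \eqref{eq:mass} and Lemma~\ref{lem:clock}, gives
\[
\sum_{t=1}^K\frac{m_t}{\Gamma_t}\le\sum_{t=1}^K\frac{\eta_t}{\Gamma_t}+\frac{5L}{\Gamma_1}\le L+5L^2\sqrt A.
\]
So the right-hand side of \eqref{eq:s3} is at most $1+2\beta(1+5L)\le2$.

\medskip\noindent\textbf{Step 4: conclusion.}
Combining \eqref{eq:s1}--\eqref{eq:s3} and multiplying by $5$,
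\[
\sum_{t=j}^km_t\big(3-\nu_tr_{0,t}+\ip{y_t}{x_t}\big)\le\sum_{t=j}^k\eta_t(3-\nu_tJ^\star)+10L+10.
\]
The weights $3-\nu_tJ^\star$ are nondecreasing and lie in $[0,3]$. By \eqref{eq:mass}, the sum of $\eta_t-m_t$ over any interval is at most $10L$. Summation by parts thus lets us replace $\eta_t$ by $m_t$ on the right at a cost of $30L$. Rearranging, and using $40L+10\le43L$, proves \eqref{eq:actor}. \qed

\subsection{Proof of Proposition~\ref{prop:dual}}

Let $w_t=1/\nu_t$, so that $w_1=1$ and $w_{t+1}=\sigma_tw_t\ge w_t$.

\medskip\noindent\textbf{Objective function.}
Summation by parts turns \eqref{eq:actor} into
\begin{equation}\label{eq:d1}
\sum_{t=1}^km_t(J^\star-r_{0,t})+\sum_{t=1}^kw_tm_t\ip{y_t}{x_t}\le43Lw_{k+1}.
\end{equation}
We claim that
\[
w_t\|\tilde y_{t+1}\|^2\ge w_{t+1}\|y_{t+1}\|^2+(w_{t+1}-w_t).
\]
If $\sigma_t=1$, the two sides are equal. Otherwise $\|\tilde y_{t+1}\|=\sigma_t$ and $\|y_{t+1}\|=1$, and the claim reduces to $\sigma_t^2\ge2\sigma_t-1$.

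Projection onto $\Ccal$ does not increase the norm, so $\|\tilde y_{t+1}\|^2\le\|y_t\|^2+2\beta m_t\ip{y_t}{x_t}+4\beta^2m_t^2$. With the claim, this gives
\[
2\beta w_tm_t\ip{y_t}{x_t}\ge w_{t+1}\|y_{t+1}\|^2-w_t\|y_t\|^2+(w_{t+1}-w_t)-4\beta^2w_tm_t^2.
\]
Sum over $t\le k$, and use $y_1=0$, $\sum_tm_t^2\le3L$ and $\beta=1/(200L)$:
\[
\sum_{t=1}^kw_tm_t\ip{y_t}{x_t}\ge100L(w_{k+1}-1)-6\beta Lw_{k+1}.
\]
Since $6\beta L\le1$, substitution in \eqref{eq:d1} yields
\begin{equation}\label{eq:d2}
\sum_{t=1}^km_t(J^\star-r_{0,t})\le100L-50Lw_{k+1}\le50L.
\end{equation}

\noindent\textbf{Residuals.}
The left-hand side of \eqref{eq:d2} is at least $-K/2$. Hence $w_{k+1}\le2+K/(100L)\le3K$ and $\log w_{k+1}\le L$. By \eqref{eq:drift}, $\sigma_t\in[1,2]$, so $\sigma_t-1\le2\log\sigma_t$ and $\sum_{t\le k}(\sigma_t-1)\le2L$.

Let $z\in\Ccal$ with $\|z\|\le1$. The map $\Pi_\Ccal$ fixes the first $S$ coordinates and can only raise the others. Therefore
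\[
\ip z{y_t+\beta m_tx_t}\le\ip z{\tilde y_{t+1}}=\sigma_t\ip z{y_{t+1}}\le\ip z{y_{t+1}}+\sigma_t-1.
\]
Summing gives $\sum_{t\le k}m_t\ip z{x_t}\le(1+2L)/\beta\le450L^2$, where we used $L\ge4$. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}

We adapt the change-of-measure argument of \citet{auer}. The states are $0,+,-$, and $\rho=e_0$. All reward and utility functions equal $\1\{s=+\}$ and are observed without noise. Put
\[
\varrho=\frac8{D_0}\le\frac12,\qquad\theta=\frac1{20}\sqrt{\frac{AD_0}k}\le\frac1{20}.
\]
From $+$ or $-$, the chain moves to $0$ with probability $\varrho$ and otherwise stays in place, whatever the action. In instance $a^\star\in\Acal$, action $a$ at state $0$ leads to $+$ with probability $\frac12+\theta\1\{a=a^\star\}$ and to $-$ otherwise.

An excursion from $0$ has mean length $1+1/\varrho$ and visits each of $+$ and $-$ with probability at least $1/4$. Hence $D\le4(1+1/\varrho)\le D_0$. Solving the Bellman equations gives, for all $i$,
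\[
V_i^\pi(\rho)=\frac{\gamma\big(\frac12+\theta\,\pi(a^\star\mid0)\big)}{(1-\gamma)(1+\gamma\varrho)}.
\]
Let every $b_i$ be the maximum of this expression over $\pi$, which does not depend on $a^\star$. The gap and each violation then coincide, and they are at least $\frac{2\gamma\theta}{3(1-\gamma)}(1-\pi(a^\star\mid0))$.

Let $P_a$ be the law of the trajectory and the output in instance $a$, and let $P_\circ$ be the law when $\theta$ is replaced by $0$ in the kernel. Let $T_a$ count the plays of $a$ at state $0$. Then $\sum_a\E_\circ T_a\le1+k\varrho\le9k/D_0$, and the chain rule gives
\[
\mathrm{KL}(P_\circ\|P_a)=-\tfrac12\log(1-4\theta^2)\,\E_\circ T_a\le4\theta^2\,\E_\circ T_a.
\]
By the inequalities of Pinsker and Jensen,
\[
\frac1A\sum_a\E_a[\pi(a\mid0)]\le\frac1A+\sqrt{\frac{18\theta^2k}{AD_0}}\le\frac34.
\]
Thus $\E_{a^\star}[1-\pi(a^\star\mid0)]\ge1/4$ for some $a^\star$, which gives the stated bound. With $b=0$, Slater's condition holds and the argument for the gap is unchanged. \qed

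\subsection{Proof of Theorem~\ref{thm:counter}}

Notation in this subsection is local, and $\alpha,\eta,\beta,\epsilon$ are as in \eqref{eq:oldsteps}. The proof uses a conserved energy of the kind found in regularized learning in games \citep{cycles}. The main point is that the errors of the critic are too small to dissipate this energy within $K$ steps.

Take one state, actions $\{0,1\}$, $\gamma=1/2$, $r_0(a)=1-a$, $r_1(a)=a$ and $b_1=1$. Then $V_1^\pi=2\pi(1)$, so Slater's condition holds with any margin $\xi\in(0,1]$. Fix such a $\xi$. Write $z_k=\log(\pi_k(1)/\pi_k(0))$ and $g_k=V_1^{\pi_k}-b_1=\tanh(z_k/2)$.

The algorithm of \citet{zeng} starts from $z_0=\lambda_0=0$ and $\widehat Q_{i,0}=0$. It draws $a_0\sim\widehat\pi_0$ and $a_{k+1}\sim\widehat\pi_k=(1-\epsilon)\pi_k+\epsilon/2$, and it updates
\begin{align*}
\widehat Q_{i,k+1}&=\widehat Q_{i,k}+\beta G_{i,k},\qquad
G_{i,k}(a)=\1\{a=a_k\}\big(r_i(a_k)+\tfrac12\widehat Q_{i,k}(a_{k+1})-\widehat Q_{i,k}(a_k)\big),\\
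z_{k+1}&=z_k+\alpha\big(\widehat Q_{0,k}(1)-\widehat Q_{0,k}(0)+\lambda_k(\widehat Q_{1,k}(1)-\widehat Q_{1,k}(0))\big),\\
\lambda_{k+1}&=\Pi_{[0,4/\xi]}(\lambda_{k+1}'),\qquad\lambda_{k+1}'=\lambda_k-\eta\big(\ip{\pi_k}{\widehat Q_{1,k}}-1\big).
\end{align*}
Let $K$ be so large that $\beta,\epsilon\le1$. The critics then stay in $[0,2]^2$. All $\Ocal(\cdot)$ and $o(\cdot)$ terms below refer to $K\to\infty$ and are uniform in $k$.

The action values of $\widehat\pi_k$ are $Q_i^{\widehat\pi_k}(a)=r_i(a)+\ip{\widehat\pi_k}{r_i}$. Put $d_{i,k}=\widehat Q_{i,k}-Q_i^{\widehat\pi_k}$ and $d_k=\|d_{0,k}\|+\|d_{1,k}\|$. With $\omega=(1-\epsilon/2)\eta/\alpha\in[\frac{\eta_0}{2\alpha_0},\frac{\eta_0}{\alpha_0}]$, the updates become
\begin{equation}\label{eq:dyn}
z_{k+1}=z_k+\alpha(\lambda_k-1)+\Ocal(\alpha d_k),\qquad\lambda_{k+1}'=\lambda_k-\alpha\omega g_k+\Ocal(\alpha d_k).
\end{equation}
Define the energy $H(z,\lambda)=(\lambda-1)^2+4\omega\log\cosh(z/2)$ and $H_k=H(z_k,\lambda_k)$, so that $H_0=1$. Fix $M>0$ with $\frac{2\eta_0}{\alpha_0}\log\cosh(M/2)\ge2$. Let $T$ be the first $k$ with $|z_k|>M$, capped at $K$.

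\medskip\noindent\textbf{Step 1: the critic error is small.}
In one step, $\widehat\pi_k$ moves by $\Ocal(\alpha)$ and $d_{i,k}$ by $\Ocal(\beta)$. Thus
\begin{equation}\label{eq:crit}
\|d_{i,k+1}\|^2=\|d_{i,k}\|^2+2\beta\ip{d_{i,k}}{G_{i,k}}+\Ocal(\alpha\|d_{i,k}\|+\beta^2).
\end{equation}
For $k\ge1$, condition on $a_0,\dots,a_{k-1}$. This determines $\widehat Q_{i,k-1}$, $\widehat\pi_{k-1}$, $\widehat\pi_k$ and the event $\{k<T\}$. The pair $(a_k,a_{k+1})$ has conditional law $\widehat\pi_{k-1}\otimes\widehat\pi_k$. Replacing $\widehat Q_{i,k}$, $d_{i,k}$ and $\widehat\pi_k$ by their values at time $k-1$ costs $\Ocal(\beta)$. By the Bellman equation, the conditional mean of $\ip{d_{i,k}}{G_{i,k}}$ is then
\[
\tfrac12\ip{\widehat\pi_{k-1}}{d_{i,k-1}}^2-\sum_a\widehat\pi_{k-1}(a)d_{i,k-1}(a)^2+\Ocal(\beta).
\]
On $\{k<T\}$, both entries of $\widehat\pi_{k-1}$ are at least $\mu=1/(1+e^M)$. By Jensen's inequality, the displayed quantity is at most $-\frac\mu2\|d_{i,k-1}\|^2+\Ocal(\beta)$ there. Also $\|d_{i,k-1}\|^2=\|d_{i,k}\|^2+\Ocal(\beta)$.

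Bound the term $\Ocal(\alpha\|d_{i,k}\|)$ in \eqref{eq:crit} by $\frac{\mu\beta}2\|d_{i,k}\|^2+\Ocal(\alpha^2/\beta)$. Summing over $k<T$ and taking expectations gives
\[
\frac{\mu\beta}2\,\E\sum_{k<T}\|d_{i,k}\|^2\le\Ocal\big(1+K\beta^2+K\alpha^2/\beta\big)=\Ocal(1).
\]
By the Cauchy--Schwarz inequality, $\alpha\,\E\sum_{k<T}d_k=\Ocal(\alpha\sqrt{K/\beta})=\Ocal(K^{-1/12})$. So the event $\alpha\sum_{k<T}d_k\le K^{-1/24}$ has probability $1-o(1)$. We work on this event from now on.

\medskip\noindent\textbf{Step 2: the energy is conserved.}
The first-order terms in \eqref{eq:dyn} cancel in the expansion of $H$, so
\[
H(z_{k+1},\lambda_{k+1}')=H_k+\Ocal(\alpha d_k+\alpha^2).
\]
These errors sum to $o(1)$ over $k<T$. The projection cannot increase $H$, because $1\in[0,4/\xi]$. Hence $H_k\le1+o(1)$ for $k\le T$. By the choice of $M$, for large $K$ this forces $T=K$ and $|z_k|\le M$ for all $k\le K$.

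Suppose that the projection is active at step $k$. Then $(\lambda_{k+1}-1)^2\ge1$, so $H_{k+1}\ge1$. Summing the errors from the last such step, or from time $0$, shows that $H_k\ge1-o(1)$ for all $k\le K$.

At an active step, the upper bound on the energy also forces $z_{k+1}=o(1)$. Hence $g_k=o(1)$ and $|\lambda_{k+1}-\lambda_k|\le o(\alpha)+\Ocal(\alpha d_k)$. At every step, active or not, we therefore have
\begin{equation}\label{eq:lam}
\lambda_{k+1}-\lambda_k=-\alpha\omega g_k+o(\alpha)+\Ocal(\alpha d_k).
\end{equation}

\noindent\textbf{Step 3: the violation persists.}
Write $\operatorname{avg}$ for the average over $0\le k<K$. Since $K\alpha\to\infty$ and $\lambda_k$ is bounded, summing \eqref{eq:lam} gives $\operatorname{avg}g_k=o(1)$. By \eqref{eq:dyn} and \eqref{eq:lam}, the bounded sequence $z_k(\lambda_k-1)$ has increments
\[
\alpha(\lambda_k-1)^2-\alpha\omega z_kg_k+o(\alpha)+\Ocal(\alpha d_k).
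\]
Hence $\operatorname{avg}(\lambda_k-1)^2=\omega\operatorname{avg}(z_kg_k)+o(1)$. Convexity gives $4\log\cosh(z_k/2)\le2z_kg_k$, so
\[
1-o(1)\le\operatorname{avg}H_k\le3\omega\operatorname{avg}(z_kg_k)+o(1)\le3\omega M\operatorname{avg}|g_k|+o(1).
\]
Consequently
\[
\operatorname{avg}[-g_k]_+=\tfrac12\operatorname{avg}(|g_k|-g_k)\ge\frac{\alpha_0}{6\eta_0M}-o(1).
\]
This holds with probability $1-o(1)$, and the violation is always nonnegative. Taking expectations completes the proof. \qed

\section{Proof of Technical Lemmas}\label{app:lem}

For $0=X_0<X_1\le\dots\le X_n$, the inequality $1-1/h\le\log h$ gives
\begin{equation}\label{eq:logsum}
\sum_{i=1}^n\frac{X_i-X_{i-1}}{X_i}\le1+\log\frac{X_n}{X_1}.
\end{equation}

\subsection{Proof of Lemma~\ref{lem:round}}

Multiply the Bellman equation for $V_i^\pi(s)$ by $\sum_aq(s,a)$ and sum over $s$. This gives
\[
\sum_{s,a}q(s,a)\Big(V_i^\pi(s)-\gamma\sum_{s'}\Pcal(s'\mid s,a)V_i^\pi(s')\Big)=\ip q{r_i}.
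\]
The left-hand side equals $\ip{f(q)}{V_i^\pi}+(1-\gamma)V_i^\pi(\rho)$. \qed

\subsection{Proof of Lemma~\ref{lem:hit}}

Values lie in $[0,\frac1{1-\gamma}]$, so we may assume $D<\infty$. We first show that $D$ bounds expected hitting times under every rule for choosing actions, including history-dependent ones.

Fix a target $s^\dagger$. For a deterministic policy $\pi$, let $h^\pi$ be the vector of expected hitting times of $s^\dagger$. Let $P^\pi_\dagger$ be the transition matrix with column $s^\dagger$ set to zero. Then $h^\pi=\1+P_\dagger^\pi h^\pi$, and $(I-P^\pi_\dagger)^{-1}=\sum_j(P^\pi_\dagger)^j\ge I$ entrywise. Choose $\pi$ to maximize $\sum_sh^\pi(s)$. Then
\begin{equation}\label{eq:ssp}
h^\pi(s)\ge1+\sum_{s'\ne s^\dagger}\Pcal(s'\mid s,a)h^\pi(s')\qquad\text{for all }s,a.
\end{equation}
Indeed, suppose that \eqref{eq:ssp} fails at $(s,a)$, and let $\pi'$ be $\pi$ with its action at $s$ changed to $a$. The vector $h^{\pi'}-h^\pi=(I-P_\dagger^{\pi'})^{-1}(\1+P_\dagger^{\pi'}h^\pi-h^\pi)$ is then nonnegative and nonzero, a contradiction.

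Iterating \eqref{eq:ssp} shows that, given any history and under any action rule, the time $T$ until the next visit to $s^\dagger$ satisfies $\E\min\{T,j\}\le\max_sh^\pi(s)\le D$ for all $j$. Hence $\E T\le D$.

(a) Rewards are nonnegative, so $V_i^\pi(s)\ge\E[\gamma^T]V_i^\pi(s^\dagger)$ for any stationary $\pi$. Therefore $V_i^\pi(s^\dagger)-V_i^\pi(s)\le\E[1-\gamma^T]/(1-\gamma)\le\E T\le D$.

(b) By Markov's inequality, a block of $\lfloor eD\rfloor$ steps misses a given state with conditional probability at most $1/e$. Suppose that $\tau_k>\lfloor eD\rfloor L+1$. Then some state is missed by the $L$ consecutive blocks ending at time $k-1$, and the first of these starts after time $1$. A union bound over states and over $k$ bounds the probability of this by $SKe^{-L}$. Finally, $\lfloor eD\rfloor L+1\le3DL$ because $DL\ge4$. \qed

\subsection{Proof of Lemma~\ref{lem:clock}}

Let $j=\iota_k(s)$. For $j<t\le k$ we have $\iota_t(s)=j$, so $\tau_t\ge t-j$. Thus $n_k-n_j\le1+\log K\le L$, and
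\[
\Gamma_k(\Gamma_k-\Gamma_j)\le\Gamma_k^2-\Gamma_j^2=\frac{n_k-n_j}{AL^2}\le\frac1{AL}.
\]
Also $AL\Gamma_k\ge AL\Gamma_1=\sqrt A\ge1$. The last claim follows from \eqref{eq:logsum} and $\Gamma_K/\Gamma_1\le\sqrt K$. \qed

\subsection{Proof of Lemma~\ref{lem:mono}}

We have $q_1\ge q_{\min}$. If $q_t\ge q_{\min}$, then $q_{\min}\le q_t'\le q_t$ entrywise, because $\ell_t\ge0$. So $\|q_t'\|_1\le1$ and $q_{t+1}\ge q_t'\ge q_{\min}$.

In particular, $q_{t+1}(s,a)\ge q_t(s,a)$ whenever $s\ne s_t$. The state $s_k$ is not visited strictly between the times $\iota_k(s_k)$ and $k$. Hence
\[
u_k(a)=\sum_{t=\iota_k(s_k)+1}^k\eta_tq_t(s_k,a)\le\Delta_kq_k(s_k,a).
\]
This gives $u_k(a)\le\Delta_k$, and so $m_k\le1/2$. \qed

\subsection{Proof of Lemma~\ref{lem:var}}

Define $\phi(s)=\sum_{t=1}^K(\eta_t/\Gamma_t)\sum_aq_t(s,a)$. By Lemma~\ref{lem:clock}, $\sum_s\phi(s)\le L$. Since $\Gamma_t$ is increasing, $\sum_aZ_k(s,a)\le\Gamma_k\phi(s)$ for all $k\le K$. Using $\Delta_k\le1/(AL\Gamma_k)$, we obtain
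\[
v_k=\Delta_k\Big(\sum_{a'}Z_k(s_k,a')\Big)\sum_a\frac{u_k(a)}{Z_k(s_k,a)}\le\frac{\phi(s_k)}{AL}\sum_a\frac{u_k(a)}{Z_k(s_k,a)}.
\]
Fix $(s,a)$. Along the visits to $s$, the numbers $u_k(a)$ are the increments of $Z_k(s,a)$. This quantity lies between $Z_1(s,a)=\Gamma_1/(SA)$ and $\Gamma_K\le\Gamma_1\sqrt K$. By \eqref{eq:logsum},
\[
\sum_{k\le K:\ s_k=s}\frac{u_k(a)}{Z_k(s,a)}\le1+\log(SA\sqrt K)\le L.
\]
Summing over $a$ and $s$ gives $\sum_kv_k\le\sum_s\phi(s)\le L$. \qed

\end{document}
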